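# Finite width splits the edge of chaos into one critical point for each derivative order

Claude

*Autonomous unpublished manuscript*

## Abstract

In an infinitely wide network at the edge of chaos, the variances of the second and third input derivatives grow with depth. We ask when, at finite width, such growth can be removed by changing the input coordinate, that is, when the shape of the hidden representation has a large-depth limit. For Gaussian tanh networks of any fixed width $n$ and input dimension $d<n$, we prove that the shape converges in law through order $k$ if and only if the Lyapunov exponents satisfy $\lambda_{d+1}<k\lambda_d$, and we find the exact growth rate otherwise. Every order therefore has its own critical point. For scalar inputs these lie at $\chi_1=1+(\mu_c-\frac{m}{k-1})/n+O(n^{-3/2})$, with explicit $\mu_c$ and $m$. They accumulate at the finite-width edge of chaos, where all orders are stable, and the usual choice $\chi_1=1$ lies below all of them. We also find the law of the squared curvature. It grows linearly while the depth is small compared with the width, and above its critical point it saturates at an inverse gamma law. At the finite-width edge the limiting curvature has tail exponent below $2/5$. All results concern initialization.

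## 1. Introduction

Losses built from differential operators use higher input derivatives of a network. Singh and Singh [1] studied these derivatives in infinitely wide scalar-input networks. At the critical initialization $\chi_1=1$, the first-derivative variance $v_1$ has a limit in the depth $L$, while the second-derivative variance grows like $3\chi_2v_1^2L$. They deduce a dichotomy: at criticality, a second derivative that does not vanish cannot have a stable variance.

A second derivative can be large for two reasons. The curve traced by the last hidden layer may be sharply bent, or the input may run along it at an uneven speed. Differentiating with respect to arclength removes the second effect. We ask whether the arclength derivatives settle down in a very deep network of fixed width, and whether all orders do so at the same initializations.

At infinite width, arclength does not help at criticality, because the formulas of [1] make the squared curvature grow linearly too. At finite width the answer has three parts.

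First, for scalar inputs the derivatives through order $k$ converge in law exactly when $\lambda_2<k\lambda_1$ (Theorem 1). The two leading Lyapunov exponents are always distinct. So when $\lambda_1=0$, and the first derivative neither grows nor decays exponentially, every arclength derivative has a nonzero limit in law.

Second, the thresholds form an explicit series inside a window of size $1/n$ (Theorem 2). Each sufficiently large width has infinitely many phases, distinguished by the highest stable order. The point $\chi_1=1$ is below the whole series (Proposition 1), so its linear curvature growth eventually becomes exponential.

Third, we identify the law of the curvature when $L/n$ has a positive limit, finite or infinite (Theorem 3). The slope found in [1] is the initial slope of this law.

## 2. Related work

**Mean-field geometry.** Poole et al. [2] and Schoenholz et al. [3] identified the transition at $\chi_1=1$. Curvature recursions appear in [2] and in Amari et al. [4]: the curvature converges for $\chi_1>1$ and diverges otherwise. Higher derivatives of the infinite-width kernel are studied by Di Lillo et al. [5], and the jet covariance through third order in [1]. In all of these there is a single threshold.

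**Finite width.** Hanin [6] develops expansions in depth over width. Tamai et al. [7] observed numerically that finite width moves the transition. The closest work is that of Caesar [8], who computes $\lambda_1$ to order $1/n$ by a perturbative expansion checked by simulation. Our constant $\mu_c$ is the negative of his $a_1$, so the case $j=1$ of Theorem 2 proves his formula. The series of thresholds also depends on the gaps between exponents, which for linear networks are given by Newman [9]. Diffusion limits at proportional depth were obtained for covariances of shaped networks and correlations of ReLU networks in [10, 11].

**Submanifolds in random flows.** Cranston and Le Jan [12, 13] studied recurrence and convergence of curvature in stochastic dynamical systems. Lemaire [14] gave, for every order, a condition on the Lyapunov exponents that suffices for convergence of the jet of a submanifold, and noted that stable systems can satisfy it. The convergence half of Theorem 1 is an instance of her principle. Power-law curvature distributions are also known in random velocity fields [15].

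To our knowledge, what is new here is the converse for networks, including the boundary case and the growth rates, together with the series of thresholds, the position of $\chi_1=1$ relative to it, and the curvature law.

## 3. Setup

We use the network of [1] with $\phi=\tanh$ and $\sigma_w,\sigma_b>0$, allowing inputs $x\in\mathbb R^d$ with $1\le d<n$. We absorb $\sigma_w$ into the activation $\psi=\sigma_w\phi$:

$$
a^\ell=\psi(h^\ell),\qquad h^\ell=W^\ell a^{\ell-1}+b^\ell,\qquad W^\ell_{ij}\sim\mathcal N(0,1/n),\quad b^\ell_i\sim\mathcal N(0,\sigma_b^2).
$$

The first layer is $h^1=W^1x+b^1$ with $W^1_{ij}\sim\mathcal N(0,\sigma_w^2/d)$. All parameters are independent, and all quantities are evaluated at a fixed input $x_0$.

### 3.1 The shape of a layer

Almost surely $x\mapsto a^\ell(x)$ is an embedding. Choose an orthogonal matrix $E_1$ whose first $d$ columns are the Gram–Schmidt orthonormalization of the partial derivatives of $a^1$. Define further frames by

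$$
\operatorname{diag}(\psi'(h^\ell))\,W^\ell E_{\ell-1}=E_\ell R_\ell ,
$$

with $E_\ell$ orthogonal and $R_\ell$ upper triangular with positive diagonal. The Lyapunov exponents are

$$
\lambda_j=\lim_{L\to\infty}\frac1L\sum_{\ell=2}^L\log (R_\ell)_{jj}.
$$

In the frame $E_\ell$ centred at $a^\ell(x_0)$, the image of the input space is locally a graph $t\mapsto(t,y^\ell(t))$ over its tangent space. Let $y_k^\ell$, for $k\ge2$, be the Taylor term of degree $k$ of $y^\ell$, and put

$$
\kappa_k^\ell=k!\max_{|t|=1}|y_k^\ell(t)|,\qquad \gamma_k=\lambda_{d+1}-k\lambda_d .
$$

The number $\kappa_k^\ell$ depends neither on the frame nor on the input coordinates. For $d=1$, $\kappa_2^\ell$ is the ordinary curvature. We call order $k$ *stable* if $(y_2^L,\dots,y_k^L)$ converges in law as $L\to\infty$.

### 3.2 The critical window

For the large-width results, fix $q^*>0$ and let $h\sim\mathcal N(0,q^*)$. For $\mu$ in a bounded set, take

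$$
\sigma_w^2=\frac{1+\mu/n}{\mathbb E\phi'(h)^2},\qquad \sigma_b^2=q^*-\sigma_w^2\,\mathbb E\phi(h)^2. \tag{1}
$$

The strict Gaussian Poincaré inequality shows that $\sigma_b^2$ has a positive limit. Write

$$
f=\psi'^2,\qquad g=\psi^2,\qquad F(q)=\mathbb E_{\mathcal N(0,q)}f,\qquad V(q)=\mathbb E_{\mathcal N(0,q)}g+\sigma_b^2 .
$$

Then $V(q^*)=q^*$ and $\chi_1=F(q^*)=1+\mu/n$.

The following constants are evaluated at $q^*$ and $\mu=0$, as are $F',F'',V''$ when no argument is shown:

$$
\theta=V'(q^*),\qquad \nu=\frac{F'}{1-\theta},\qquad m=\mathbb Ef^2,\qquad \chi_2=\mathbb E\psi''^2,
$$

$$
Q=\frac{\operatorname{Var}g}{1-\theta^2},\qquad P=\frac{\mathbb E[fg]}{1-\theta^2},\qquad \sigma^2=10m+\operatorname{Var}(f+\nu g),
$$

$$
\mu_c=\frac{3m-1}{2}+\frac Q2\left(F'^2-F''-\nu V''\right)-2F'P. \tag{2}
$$

We record two inequalities. The function $V$ is increasing and $(V(q)-\sigma_b^2)/q$ is decreasing. With $\rho=1-\sigma_b^2/q^*$, this gives

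$$
|V(q)-q^*|\le\rho|q-q^*|, \tag{3}
$$

and in particular $0<\theta<1$. Next, $F'(q)<0$, and Gaussian integration by parts gives $F(q)+2qF'(q)=\mathbb E[fh^2]/q$ and $V'(q)=\mathbb E[\psi\psi'h]/q$ for $h\sim\mathcal N(0,q)$. By Cauchy–Schwarz, for $0\le t\le q$ and $q$ in a compact subset of $(0,\infty)$,

$$
\frac{V'(q)}{\sqrt{F(q)+2tF'(q)}}\le\sqrt{\frac{V(q)-\sigma_b^2}{q}}\le\sqrt\rho+C|q-q^*|. \tag{4}
$$

The denominator on the left is bounded away from zero.

## 4. Theory

In Sections 4.1–4.3 the width and both variances are fixed and arbitrary.

### 4.1 Two tools

The first tool is the splitting construction for Markov chains [16]. Put $Z^\ell=W^\ell E_{\ell-1}$ and $X_\ell=(h^\ell,Z^\ell)$. This is a Markov chain, and $X_\ell$ determines $a^\ell$, $E_\ell$ and $R_\ell$.

**Lemma 1 (Regeneration).** *The chain $X_\ell$ can be coupled to agree eventually with a two-sided stationary ergodic version. The exponents exist almost surely, are continuous in $(\sigma_w,\sigma_b)$, and satisfy $\lambda_1>\dots>\lambda_n$. For $k\ge2$, the sums*

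$$
T_L=\sum_{\ell=2}^L\left[\log(R_\ell)_{d+1,d+1}-k\log(R_\ell)_{dd}\right]
$$

*satisfy a central limit theorem with drift $\gamma_k$ and positive variance.*

*Proof.* Given the past, each row of $(h^\ell,W^\ell)$ is the image of a row of $(b^\ell,W^\ell)$ under the shear $(b,w)\mapsto(b+w\cdot a^{\ell-1},w)$. Since $|a^{\ell-1}|\le\sigma_w\sqrt n$, its covariance lies between $c_0I$ and $C_0I$ for positive constants. The conditional density of $(h^\ell,W^\ell)$ therefore dominates $\varepsilon_0$ times that of $\mathcal N(0,c_0I)$, for some $\varepsilon_0\in(0,1)$.

Toss an independent coin of bias $\varepsilon_0$ at each layer. On success, draw $(h^\ell,W^\ell)$ from $\mathcal N(0,c_0I)$. Otherwise draw it from the remaining part of the kernel, which depends only on $h^{\ell-1}$. On success $X_\ell$ is also $\mathcal N(0,c_0I)$, independently of the past. The successes thus cut the chain into independent, identically distributed blocks of geometric length. This gives a unique invariant law $\pi$ and the coupling.

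The variables $\log\|R_\ell^{\pm1}\|$ have all moments, uniformly in the previous state, because $Z^\ell$ is a Gaussian matrix and $|\log\psi'(z)|\le C+2|z|$. Hence $\lambda_j=\mathbb E_\pi\log R_{jj}$, and block sums have finite variance. The transition kernel is continuous in $(\sigma_w,\sigma_b)$ in total variation, uniformly in the state, and $\varepsilon_0$ is locally uniform. So $\pi$ is continuous in total variation, and the moment bounds make $\lambda_j$ continuous.

The product $\bar R$ of the $R_\ell$ over one block is the triangular factor of $HZ$. Here $Z$ is the Gaussian matrix drawn at the success, and $H$ is invertible and independent of $Z$. Given $H$, the columns of $HZ$ are independent, identically distributed nondegenerate Gaussians.

The entry $\bar R_{j+1,j+1}$ is the distance from column $j+1$ to the span of the first $j$ columns. Almost surely this is strictly less than its distance to the span of the first $j-1$, which has the law of $\bar R_{jj}$. Since $\lambda_j=\varepsilon_0\mathbb E\log\bar R_{jj}$, the exponents are strictly ordered.

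Finally, replacing $Z$ by $tZ$ changes the block sum of $T_L$ by $(1-k)\log t$. That sum is therefore not constant, and the regenerative central limit theorem has positive variance. ∎

The second tool rules out exact cancellations. It adapts the rank argument of discrete-time control theory [17], and it applies even when $k$ exceeds the width.

**Lemma 2 (The jet acquires a density).** *Let $\mathcal J$ be the space of $k$-jets at $x_0$ of immersions $\mathbb R^d\to\mathbb R^n$. The image of any fixed element of $\mathcal J$ under $2\dim\mathcal J$ random layers has a Lebesgue density.*

*Proof.* The image is a real-analytic function of the weights and biases. If this function is a submersion at one point, it is a submersion almost everywhere, and the claim follows. Layers with invertible weights act on $\mathcal J$ by local diffeomorphisms. So it suffices to show that two further such layers can raise the rank whenever it is not full.

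Append layers $(W,b)$ and $(W',b')$ with invertible weights. Let $w$ be the first row of $W$, and $e$ the first column of $W^{-1}$. Varying $b'$ along the first column of $W'$ has the same first-order effect as moving the incoming jet along the vector field

$$
a\longmapsto \frac{e}{\psi'(w\cdot a+b_1)}=\sigma_w^{-1}\cosh^2(w\cdot a+b_1)\,e .
$$

The vectors $w,e$ are arbitrary subject to $w\cdot e=1$, and for fixed $w\ne0$ such $e$ span $\mathbb R^n$. As $b_1$ varies, the span of the scalar factors contains $\exp(2w\cdot a)$. The $k$-jets of these exponentials span all scalar $k$-jets, since a functional annihilating them yields a polynomial in $w$ that vanishes identically.

The displayed fields therefore span all $k$-jets of vector fields. Because the incoming jet is an immersion, they generate its whole tangent space in $\mathcal J$. One of them lies outside the range of the previous differential, and choosing it raises the rank. ∎

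### 4.2 The recursion for the shape

Let $R_\ell^\parallel$ and $R_\ell^\perp$ be the diagonal blocks of $R_\ell$, of sizes $d$ and $n-d$. Give the coefficients of $y_j$ weight $j-1$.

**Lemma 3 (Triangular recursion).** *For every $k\ge2$,*

$$
y_k^\ell=M_k^\ell y_k^{\ell-1}+\Pi_k^\ell(y_2^{\ell-1},\dots,y_{k-1}^{\ell-1}),\qquad M_k^\ell y=R_\ell^\perp\, y\circ(R_\ell^\parallel)^{-1}. \tag{5}
$$

*The polynomial $\Pi_k^\ell$ is determined by $X_\ell$ and has weighted degree at most $k-1$. In the stationary version its coefficients are almost surely at most $e^{o(|\ell|)}$. For each $\varepsilon>0$ there is a finite random $C$ such that, for all integers $\ell\le L$,*

$$
\|M_k^L\cdots M_k^{\ell+1}\|\le Ce^{\gamma_k(L-\ell)+\varepsilon(|L|+|\ell|)} . \tag{6}
$$

*Proof.* In the frames, layer $\ell$ is the map

$$
\Phi(\xi)=E_\ell^{\mathsf T}\big(\psi(h^\ell+Z^\ell\xi)-\psi(h^\ell)\big)=R_\ell\xi+O(|\xi|^2).
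$$

Compare terms of degree $k$ in

$$
y^\ell\big(\Phi^\parallel(t,y^{\ell-1}(t))\big)=\Phi^\perp(t,y^{\ell-1}(t)).
$$

The degree-$j$ part of $\Phi(t,y^{\ell-1}(t))$ has weight at most $j-1$. By induction, the contribution of $y_i^\ell$ with $i<k$ to the left side has weight at most $(i-1)+(k-i)$. The only terms that contain order $k$ are $y_k^\ell(R^\parallel_\ell t)$ and $R_\ell^\perp y_k^{\ell-1}(t)$. This proves (5). The coefficients are polynomially bounded in $\|Z^\ell\|$ and $\|R_\ell^{-1}\|$, so they are subexponential by Borel–Cantelli.

In a lexicographically ordered monomial basis, $M_k^\ell$ is triangular. Its diagonal entries are $R_{ii}/(R_{j_1j_1}\cdots R_{j_kj_k})$ with $i>d\ge j_1,\dots,j_k$, and the largest mean logarithm among them is $\gamma_k$. An entry of the product in (6) is a sum of polynomially many terms. Each consists of boundedly many off-diagonal entries, which are subexponential, separated by runs of a single diagonal entry. The ergodic theorem applied to these runs gives (6). ∎

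### 4.3 The threshold at every order

**Theorem 1 (Sharp criterion).** *Let $n>d\ge1$ and $k\ge2$.*

1. *If $\lambda_{d+1}<k\lambda_d$, order $k$ is stable. The limit law does not depend on $x_0$, and under it $y_2,\dots,y_k$ are almost surely nonzero.*
2. *If $\lambda_{d+1}\ge k\lambda_d$, the sequence $\kappa_k^L$ is not tight.*
3. *In all cases, $L^{-1}\log(1+\kappa_k^L)\to\max(\lambda_{d+1}-k\lambda_d,\,0)$ almost surely.*

*Proof.* By Lemma 1, the ratio

$$
\frac{\gamma_j}{j-1}=-\lambda_d-\frac{\lambda_d-\lambda_{d+1}}{j-1} \tag{7}
$$

increases with $j$.

*Convergence.* Suppose $\gamma_k<0$. Then $\gamma_j<0$ for $2\le j\le k$. In the stationary version, define successively

$$
\bar y_j^L=\sum_{\ell\le L}M_j^L\cdots M_j^{\ell+1}\,\Pi_j^\ell(\bar y_2^{\ell-1},\dots,\bar y_{j-1}^{\ell-1}).
$$

By (6) and induction on $j$, these sums converge, are at most $e^{o(|L|)}$, and form a stationary solution of (5). After the coupling time, $y_j-\bar y_j$ obeys the linear recursion with multiplier $M_j^\ell$. Its forcing is zero for $j=2$, and exponentially small for larger $j$ by induction. So $y_j^L-\bar y_j^L\to0$ exponentially, which proves convergence in law.

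The stationary solution at layer $0$ is independent of the later weights and biases. Lemma 2, applied to its graph, shows that $\bar y_j\neq0$ almost surely.

*Upper bound.* Write $\gamma^+=\max(\gamma,0)$. By (7), $\gamma_j^+\le\frac{j-1}{k-1}\gamma_k^+$ for $j\le k$. If each lower order grows at exponential rate at most $\gamma_j^+$, then a monomial of weight at most $k-1$ grows at rate at most $\gamma_k^+$. Equations (5) and (6) give the same bound for $y_k$.

*Lower bound.* By Lemma 2, the $k$-jet of some fixed layer $\ell_*$ has a density. Condition on its $(k-1)$-jet and on all later weights and biases. Regard $y=y_k^{\ell_*}$ as a polynomial map from the tangent space to the normal space, without reference to frames. It is a surjective affine function of the $k$th derivative of $a^{\ell_*}$, so it has a conditional density.

By (5), $y_k^L=\mathsf M_Ly+z_L$, where $\mathsf M_L$ and $z_L$ are fixed by the conditioning. In the frames, $\mathsf M_L$ has the eigenvalue $e^{T_L-T_{\ell_*}}$, so its norm is at least this large.

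The inequality $|\mathsf M_Ly+z_L|\le L^{-2}\|\mathsf M_L\|$ confines $y$ to a slab of width $O(L^{-2})$. Intersect this with the event that $|y|$ and the conditional density at $y$ are both at most $A$. The intersection has probability at most $C_AL^{-2}$. Apply Borel–Cantelli and let $A\to\infty$. Almost surely,

$$
\log\kappa_k^L\ge T_L-O(\log L).
$$

This completes part 3, and proves part 2 when $\gamma_k>0$. When $\gamma_k=0$, the central limit theorem of Lemma 1 gives $\liminf_L\mathbb P(\log\kappa_k^L>L^{1/4})\ge1/2$. ∎

**Corollary 1 (The network output).** *Let $d=1$, let $u$ be an independent isotropic Gaussian readout of $a^L$, and let $s$ be arclength along $x\mapsto a^L(x)$. If $\lambda_2<k\lambda_1$, then $(\partial_su,\dots,\partial_s^ku)$ converges in law to a vector whose coordinates are almost surely nonzero. Otherwise it is not tight.*

*Proof.* In the frame $E_L$, $\partial_sa^L$ is the first basis vector. For $j\ge2$, $\partial_s^ja^L$ equals $(0,j!\,y_j^L(1))$ plus a polynomial in the lower orders. Given the hidden layers, the output derivatives are centred Gaussian, with covariance proportional to the Gram matrix of these vectors. The claims follow from Theorem 1, with Lemma 2 showing that the limiting vectors are nonzero. ∎

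### 4.4 The series of critical points

From here on the variances are given by (1). Consider a layer with activation vector $a$ and orthonormal vectors $e_1,\dots,e_j$, where $j$ is fixed. Put

$$
q=|a|^2/n+\sigma_b^2,\qquad \eta=\sqrt n\,(q-q^*),\qquad c_i=\langle a,e_i\rangle .
$$

Then $q$ stays in a compact subset of $(0,\infty)$, and $|c|^2\le nq$.

A superscript $+$ now denotes the next layer, a bar an average over neurons, and $\mathbb E_\ell$ the expectation given the layers so far. Let $h=Wa+b$ and $z_i=\sqrt n\,We_i$. Conditionally, the rows of $(h,z_1,\dots,z_j)$ are independent centred Gaussians with $\operatorname{Var}h=q$, $\operatorname{Cov}z=I$ and $\operatorname{Cov}(h,z)=c/\sqrt n$. If $R$ is the $j\times j$ triangular factor, then

$$
G:=R^{\mathsf T}R=\overline{fzz^{\mathsf T}},\qquad q^+=\bar g+\sigma_b^2,\qquad c^+=R^{-\mathsf T}\sqrt n\,\overline{\psi\psi'z}.
$$

Gaussian integration by parts gives

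$$
\mathbb E_\ell G=F(q)I+\frac{2F'(q)}n\,cc^{\mathsf T},\qquad \mathbb E_\ell\sqrt n\,\overline{\psi\psi'z}=V'(q)c . \tag{8}
$$

**Lemma 4 (The transient).** *Fix $r\ge1$ and let $n$ be large. The matrices $G^{\pm1}$ are bounded in $L^r$, uniformly in the current state. There is $\rho_1<1$ such that, $\ell$ layers after any starting state,*

$$
\|\eta\|_r+\|c\|_r\le C_r(1+\sqrt n\,\rho_1^\ell).
$$

*Proof.* Each neuron average above differs from its conditional mean by at most $C_rn^{-1/2}$ in $L^r$.

To bound $G^{-1}$, divide the neurons into groups of large bounded size. By convexity, $\|G^{-1}\|$ is at most a weighted average of the corresponding quantities for the groups. Each of these is at most $\max_i1/f(h_i)$ over the group, times the norm of an inverse Wishart matrix. The first factor has all moments. The second lies in $L^{2r}$ when the groups are large enough.

By (3), $\|\eta^+\|_r\le\rho\|\eta\|_r+C_r$. Next,

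$$
|c^+|=\big|G^{-1/2}\sqrt n\,\overline{\psi\psi'z}\big|.
$$

Replacing both averages by their means (8) costs a bounded amount in $L^r$, since $|c|\le C\sqrt n$. Then (4) with $t=|c|^2/n$ gives

$$
\|c^+\|_r\le\sqrt\rho\,\|c\|_r+C\|\eta\|_r+C_r .
$$

Iterating the two inequalities proves the claim. ∎

Set $\ell_0=\lceil\log^2n\rceil$. For a random quantity, $O(n^{-a})$ will mean a bound $C_rn^{-a}$ in every $L^r$ for large $n$. The bound is uniform in bounded $\mu$, in the starting state, and in the layer once an initial stretch of at most $2\ell_0$ layers has passed.

Thus $\eta,c=O(1)$. Gaussian expectations of smooth functions with polynomially bounded derivatives are locally Lipschitz in the covariance. We may therefore compute single-neuron covariances with $q=q^*$ and $c=0$, at a cost $O(n^{-1/2})$. Taylor expansion gives

$$
\eta^+=\theta\eta+\zeta+\frac{V''\eta^2}{2\sqrt n}+O(n^{-1}),\qquad c_i^+=\theta c_i+\zeta_i+O(n^{-1/2}). \tag{9}
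$$

Here $\zeta=\sqrt n(\bar g-\mathbb E_\ell\bar g)$ and $\zeta_i$ are conditionally centred. Their conditional variances are $(1-\theta^2)Q$ and $(1-\theta^2)P$, up to $O(n^{-1/2})$.

**Theorem 2 (Location of the thresholds).** *For fixed $j$, uniformly in bounded $\mu$,*

$$
2n\lambda_j=\mu-\mu_c-(j-1)m+O(n^{-1/2}).
$$

*Consequently, for fixed $d$ and uniformly in $k\ge2$,*

$$
\frac{2n\gamma_k}{k-1}=\mu_{d,k}-\mu+O(n^{-1/2}),\qquad \mu_{d,k}=\mu_c+m\Big(d-1-\frac1{k-1}\Big). \tag{10}
$$

*Proof.* Work under the invariant law. Taking second and then first moments in (9) gives, up to $O(n^{-1/2})$,

$$
\mathbb E\eta^2=Q,\qquad\mathbb Ec_i^2=P,\qquad\sqrt n\,\mathbb E\eta=\frac{V''Q}{2(1-\theta)}.
$$

The number $R_{jj}^2$ is a Schur complement of $G$. Since $G-I=O(n^{-1/2})$ and $G^{-1}=O(1)$,

$$
\log R_{jj}^2=(G_{jj}-1)-\tfrac12(G_{jj}-1)^2-\sum_{i<j}G_{ij}^2+O(n^{-3/2}).
$$

Use (8) together with the limiting variances $\operatorname{Var}(fz_j^2)=3m-1$ and $\operatorname{Var}(fz_iz_j)=m$. Up to $O(n^{-1/2})$,

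$$
\begin{aligned}
n\,\mathbb E(G_{jj}-1)&=\mu+\tfrac12(\nu V''+F'')Q+2F'P,\\
n\,\mathbb E(G_{jj}-1)^2&=3m-1+F'^2Q,\\
n\,\mathbb EG_{ij}^2&=m\qquad(i<j).
\end{aligned}
$$

Comparison with (2) proves the first claim, and (7) gives the second. ∎

For scalar inputs the thresholds are

$$
\mu_c-m,\qquad \mu_c-\frac m2,\qquad \mu_c-\frac m3,\qquad\dots
$$

They accumulate at $\mu_c$, where $\lambda_1$ vanishes to leading order. At a given width the error in (10) exceeds the spacing for large $k$, but all the phases still occur.

**Corollary 2 (Infinitely many phases at one width).** *Fix $d$ and $q^*$, and let $n$ be sufficiently large. For every $K\ge2$ there is an open interval of $\mu$ on which orders $2,\dots,K$ are stable and every higher order grows exponentially. There is also a value of $\mu$ with $\lambda_d=0$, and there every order is stable.*

*Proof.* The function $\vartheta(\mu)=-\lambda_d/(\lambda_d-\lambda_{d+1})$ is continuous by Lemma 1. By Theorem 2 it equals $d-1+(\mu_c-\mu)/m+O(n^{-1/2})$, so its range contains $[-1,2]$. By (7), $\gamma_k$ has the sign of $\vartheta-1/(k-1)$. Apply Theorem 1 where $1/K<\vartheta<1/(K-1)$, and where $\vartheta=0$. ∎

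### 4.5 The mean-field critical point lies below the series

**Proposition 1.** *For every $q^*>0$, $\mu_c>m$. Hence, at $\chi_1=1$, for fixed $d$ and all sufficiently large $n$, every $\kappa_k^L$ grows exponentially in $L$.*

*Proof.* Take $\mu=0$ and define, with $h\sim\mathcal N(0,q)$,

$$
\begin{aligned}
A(q)&=F(q)-V'(q)=2\sigma_w^2\,\mathbb E[\tanh^2h\,\operatorname{sech}^2h],\\
K(q)&=-qF'(q)=2\sigma_w^2\,\mathbb E[h\tanh h\,\operatorname{sech}^4h].
\end{aligned}
$$

At $q=q^*$ we have $A=1-\theta$, $q^2F''=K-qK'$ and $qV''=-K-qA'$. Since $g$ is even, its Hermite expansion gives $\operatorname{Var}g\le\frac q2\mathbb Eg'^2$, that is, $Q\le2qP$. Also $m\ge1$. Substitution in (2) yields

$$
\mu_c-m\ge\frac{QK}{2q^2}\,\mathcal B,\qquad \mathcal B=1+K-\frac KA+\frac{qK'}K-\frac{qA'}A .
$$

Put $J=2h\tanh h$ and $r=2h/\sinh2h$. Let $\mathbb E_A,\mathbb E_K,\mathbb E_f$ denote expectations under the Gaussian law tilted by the integrands of $A,K,F$. The identity $q\,\partial_q\mathbb Ew(h)=\frac12\mathbb E[hw'(h)]$ gives

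$$
\frac KA=\mathbb E_Ar,\qquad\frac{qA'}A=\tfrac12\mathbb E_A[2r-J],\qquad\frac{qK'}K=\tfrac12\mathbb E_K[1+r-2J].
$$

The density of the $A$-law relative to the $K$-law is proportional to $1/r$, which increases with $|h|$. So $\mathbb E_Ar\le\mathbb E_Kr$ and $\mathbb E_AJ\ge\mathbb E_KJ$. Since $K=\mathbb E_fJ$,

$$
\mathcal B\ge K-\tfrac12\mathbb E_K[3r+J-3]=K-\frac{\mathbb E_f[J(3r+J-3)]}{2K}.
$$

For $h\ge0$, the inequality $h\coth h\le1+h^2/3$ gives

$$
J(3r+J-3)=6h(h-\tanh h)-2h^2\tanh^2h\le2h^2\tanh h\,(h-\tanh h)\le \frac{h^4}2 .
$$

The $f$-law is symmetric and log-concave, so $\mathbb E_fh^4\le6(\mathbb E_fh^2)^2$ [18].

Finally, $K/\mathbb E_fh^2$ is the average of the decreasing function $J/h^2$ against the weight $h^2\operatorname{sech}^4h\,e^{-h^2/2q}$ on $(0,\infty)$. Removing the Gaussian factor lowers this average, so

$$
\frac K{\mathbb E_fh^2}\ge\frac{\int_0^\infty J\operatorname{sech}^4h\,dh}{\int_0^\infty h^2\operatorname{sech}^4h\,dh}=\frac{1/3}{(\pi^2-6)/18}>\frac32 .
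$$

Thus $\mathbb E_f[J(3r+J-3)]\le\frac43K^2$ and $\mathcal B\ge K/3>0$. The last claim follows from Theorems 1 and 2, because $\mu_{d,k}\ge\mu_c-m$. ∎

### 4.6 The law of the curvature

Let $d=1$. Write $e_1$ for the unit tangent, $c=c_1$, $N\perp e_1$ for the curvature vector, and $\kappa=|N|$. Put

$$
S=\sqrt{1+\kappa^2},\qquad\Lambda=\log S^2,\qquad p=\frac{\kappa^2}{S^2}=1-e^{-\Lambda},\qquad w=\langle a,N\rangle,\qquad\omega=\frac{w+1}S .
$$

In this subsection $z_1=\sqrt n\,We_1$ and $z_2=\sqrt n\,WN/S$. Each coordinate of $z_2$ has variance $p$, is uncorrelated with $z_1$, and has covariance $w/(S\sqrt n)$ with the same coordinate of $h$.

With respect to the current arclength, the next layer has first derivative $t$ and second derivative $Sv$, where

$$
t=\frac{\psi'z_1}{\sqrt n},\qquad v=\frac{\psi'z_2}{\sqrt n}+\frac{\psi''z_1^2}{nS}.
$$

Define $\varepsilon_1=|t|^2-1$, $\varepsilon_2=|v|^2-p$ and $\varepsilon_3=\langle t,v\rangle$. The exact update is

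$$
\begin{gathered}
N^+=\frac S{1+\varepsilon_1}\Big(v-\frac{\varepsilon_3}{1+\varepsilon_1}\,t\Big),\qquad
\langle a^+,v\rangle=\sqrt n\,\overline{\psi\psi'z_2}+\frac{\overline{\psi\psi''z_1^2}}S,\\
|v|^2=\overline{fz_2^2}+\frac{\overline{f'z_2z_1^2}}{S\sqrt n}+\frac{\overline{\psi''^2z_1^4}}{S^2n},\qquad
\varepsilon_3=\overline{fz_1z_2}+\frac{\overline{f'z_1^3}}{2S\sqrt n}.
\end{gathered} \tag{11}
$$

**Lemma 5.** *We have $S/S^+=O(1)$ and $\omega=O(1)$. For the network of Section 3, the curvature at layer $2\ell_0+1$ tends to zero in probability.*

*Proof.* Let $G=R^{\mathsf T}R$ correspond to the frame $(e_1,N/\kappa)$, with any unit normal if $\kappa=0$. The triangle inequality gives, uniformly in the state,

$$
|\kappa^+R_{11}^2-\kappa R_{22}|\le|\psi''z_1^2|/n=O(n^{-1/2}). \tag{12}
$$

With Lemma 4, this shows that $S/S^+=O(1)$.

After $\ell_0$ layers we have $\eta,c=O(1)$. Put $\hat w=w/(S\sqrt n)$, so that $\hat w^2\le q$. By (8) and (11), $\varepsilon_1,\varepsilon_3=O(n^{-1/2})$ and $\langle a^+,t\rangle=O(1)$. Moreover,

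$$
\frac{w^+}S=V'(q)\frac wS+O(1),\qquad\Big(\frac{S^+}S\Big)^2=F(q)+2F'(q)\hat w^2+O(n^{-1/2}).
$$

Now (4) and the first claim give $|w^+|/S^+\le\sqrt\rho\,|w|/S+O(1)$. After a further $\ell_0$ layers, $\omega=O(1)$.

For the last claim, (8) gives $\mathbb E_\ell R_{22}^2\le F(q)$. By (12), Cauchy–Schwarz and Lemma 4,

$$
\mathbb E_\ell\kappa^+\le(1+b_\ell)\kappa+Cn^{-1/2},\qquad b_\ell=C(1+|\eta|+|c|)/\sqrt n .
$$

The mean of $\kappa^\ell/\prod_{i<\ell}(1+b_i)$ therefore increases by at most $Cn^{-1/2}$ per layer. By Lemma 4, $\sum_{\ell\le2\ell_0}b_\ell$ has bounded mean. At the first layer, $\kappa\le|\partial_x^2a^1|/|\partial_xa^1|^2\to0$ by the law of large numbers. Since $\ell_0/\sqrt n\to0$, the claim follows. ∎

Put $\delta=\mu-\mu_c+m$, the distance above the curvature threshold. We remove the fast variables $\eta,c,\omega$ by the perturbed test function method [19].

**Proposition 2 (Averaged recursion).** *For $\ell>2\ell_0$,*

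$$
\Lambda_{\ell+1}-\Lambda_\ell=\frac{\beta(\Lambda_\ell)}n+D_{\ell+1}+U_\ell-U_{\ell+1}+r_\ell, \tag{13}
$$

*where*

$$
\beta=3\chi_2(1-p)-\delta p+\tfrac12\sigma^2p(1-p).
$$

*The terms $U_\ell=O(n^{-1/2})$ and $r_\ell=O(n^{-3/2})$ are functions of the state. The $D_{\ell+1}=O(n^{-1/2})$ are martingale differences with $\mathbb E_\ell D_{\ell+1}^2=\sigma^2p^2/n+O(n^{-3/2})$. The bounds also hold conditionally on the network up to layer $\ell-2\ell_0$.*

*Proof.* By Lemmas 4 and 5, the covariance of $(h,z_1,z_2)$ is $\operatorname{diag}(q^*,1,p)+O(n^{-1/2})$. Integration by parts in (11) gives $\mathbb E_\ell\varepsilon_3=O(n^{-1})$ and, up to $O(n^{-3/2})$,

$$
\begin{aligned}
\mathbb E_\ell\varepsilon_1&=\frac{F'\eta}{\sqrt n}+\frac{\mu+\frac12F''\eta^2+2F'c^2}n,\\
\mathbb E_\ell\varepsilon_2&=\frac{pF'\eta}{\sqrt n}+\frac{p(\mu+\frac12F''\eta^2)+2F'(\omega^2-\omega/S)+3\chi_2(1-p)}n .
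\end{aligned}
$$

Here $\omega^2-\omega/S=(w^2+w)/S^2$. Its vanishing at $w=-1$ is the order-two cancellation found in [1]. At finite width $w$ fluctuates, and the term must be kept.

Up to $O(n^{-1/2})$, the conditional covariance of $(\sqrt n\varepsilon_1,\sqrt n\varepsilon_2,\sqrt n\varepsilon_3,\zeta)$ is that of $(fz_1^2,fz_2^2,fz_1z_2,g)$ with $h,z_1,z_2$ independent. Writing $C_{fg}=\operatorname{Cov}(f,g)$, this matrix is

$$
\begin{pmatrix}
3m-1&p(m-1)&0&C_{fg}\\
p(m-1)&p^2(3m-1)&0&pC_{fg}\\
0&0&pm&0\\
C_{fg}&pC_{fg}&0&\operatorname{Var}g
\end{pmatrix}.
$$

Expand (11), using $S/S^+=O(1)$ and $G^{-1}=O(1)$ to bound the remainder:

$$
\Lambda^+-\Lambda=\varepsilon_2-2p\varepsilon_1+3p\varepsilon_1^2-2\varepsilon_1\varepsilon_2-\varepsilon_3^2-\tfrac12(\varepsilon_2-2p\varepsilon_1)^2+O(n^{-3/2}).
$$

Its conditional mean is $-pF'\eta/\sqrt n+\mathcal D/n+O(n^{-3/2})$, where

$$
\begin{aligned}
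\mathcal D={}&3\chi_2(1-p)+p(6m-1-\mu)+p\big(F'^2-\tfrac12F''\big)\eta^2-4pF'c^2\\
&+2F'(\omega^2-\omega/S)-\tfrac12p^2\big(11m-1+F'^2\eta^2\big).
\end{aligned}
$$

*First correction.* Let $\tilde\Lambda=\Lambda-\nu p\eta/\sqrt n$. We have $p^+-p=(1-p)(\Lambda^+-\Lambda)+O(n^{-1})$ and

$$
\sqrt n\,\mathbb E_\ell[\eta^+(\Lambda^+-\Lambda)]=-p(\theta F'\eta^2+C_{fg})+O(n^{-1/2}).
$$

With (9), the term of order $n^{-1/2}$ in the mean cancels, leaving

$$
n\,\mathbb E_\ell(\tilde\Lambda^+-\tilde\Lambda)=\mathcal D-\tfrac12\nu pV''\eta^2+\nu p(1-p)(\theta F'\eta^2+C_{fg})+O(n^{-1/2}). \tag{14}
$$

Up to $O(n^{-3/2})$, the conditional variance of the increment is

$$
\frac{p^2}n\big(11m-1+2\nu C_{fg}+\nu^2\operatorname{Var}g\big)=\frac{\sigma^2p^2}n .
$$

*Second correction.* Since $\mathbb E\psi\psi''=\theta-1$ at $\mu=0$, (11) gives

$$
\omega^+=\theta\omega+\zeta'+O(n^{-1/2}),
$$

where $\zeta'$ is conditionally centred with variance $p(1-\theta^2)P+O(n^{-1/2})$. Together with (9), this shows that each

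$$
\xi\in\{\eta^2-Q,\ c^2-P,\ \omega^2-pP,\ \omega\}
$$

satisfies $\mathbb E_\ell\xi^+=\theta_\xi\xi+O(n^{-1/2})$, with $\theta_\xi\in\{\theta^2,\theta\}$.

The right side of (14) is $\beta_0(\Lambda)+\sum_\xi A_\xi(\Lambda)\xi+O(n^{-1/2})$, where the $A_\xi$ are bounded and Lipschitz. The function $\beta_0$ is obtained by replacing $\eta^2,c^2,\omega^2,\omega$ with $Q,P,pP,0$. Adding

$$
\frac1n\sum_\xi\frac{A_\xi(\Lambda)\,\xi}{1-\theta_\xi}
$$

to $\tilde\Lambda$ removes the $\xi$ terms from the drift and changes the variance by $O(n^{-3/2})$.

It remains to identify $\beta_0$. The definitions give

$$
\sigma^2=11m-1+F'^2Q+2\nu(\theta F'Q+C_{fg}).
$$

Using this to eliminate $C_{fg}$,

$$
\beta_0=3\chi_2(1-p)+\tfrac12\sigma^2p(1-p)+p\Big[\frac{m-1}2+\frac Q2(F'^2-F''-\nu V'')-2F'P-\mu\Big].
$$

By (2), the bracket is $\mu_c-m-\mu=-\delta$. Take $U$ to be the total correction, and $D$ the centred increment of $\Lambda+U$. The conditional bounds hold because the starting state was arbitrary. ∎

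**Theorem 3 (Growth and saturation of curvature).** *Let $d=1$ and $n\to\infty$, with $n(\chi_1-1)\to\mu$ and $L/n\to\tau\in(0,\infty]$. If $\tau=\infty$, assume $\delta=\mu-\mu_c+m>0$. Then*

$$
(\kappa_2^L)^2\ \Longrightarrow\ 3\chi_2\int_0^\tau e^{\sigma B_t-\delta t}\,dt, \tag{15}
$$

*where $B$ is a standard Brownian motion. For $\tau=\infty$ there is no restriction on how fast $L$ grows, and the limit has the law of*

$$
\frac{6\chi_2}{\sigma^2\,\Gamma},\qquad\Gamma\sim\operatorname{Gamma}(2\delta/\sigma^2,\,1). \tag{16}
$$

*Proof.* *Finite $\tau$.* Over $O(n)$ layers, $\max|U_\ell|$, $\max|D_\ell|$ and $\sum|r_\ell|$ tend to zero in $L^2$. Thus, up to vanishing errors, (13) describes a process with drift $\int\beta\,d\tau$, martingale bracket $\int\sigma^2p^2\,d\tau$ and vanishing jumps. Both coefficients are bounded and Lipschitz.

The diffusion approximation theorem [20, Theorem 7.4.1] gives convergence to the solution of $d\Lambda=\beta\,d\tau+\sigma p\,dB$, whenever the initial laws converge. By Itô's formula, $Y=e^\Lambda-1$ solves

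$$
dY=\big(3\chi_2+(\tfrac12\sigma^2-\delta)Y\big)\,d\tau+\sigma Y\,dB .
$$

With $H_t=\sigma B_t-\delta t$, the solution is

$$
Y_\tau=e^{H_\tau}Y_0+3\chi_2\int_0^\tau e^{H_\tau-H_t}\,dt . \tag{17}
$$

Lemma 5 gives $Y_0=0$, and time reversal gives (15).

*Tightness at all depths.* Let $\delta>0$, and choose $\Lambda_*>0$ with $\beta\le-\delta/2$ on $[\Lambda_*,\infty)$. Let $\bar r_\ell$ be the mean of $r_\ell$ given the network up to layer $\ell-2\ell_0$. Then $|\bar r_\ell|\le Cn^{-3/2}\le\delta/(4n)$ for large $n$. Put

$$
\mathcal Z_\ell=\sum_{i=\ell}^{L-1}(D_{i+1}+r_i-\bar r_i)+U_\ell-U_L .
$$

Along each residue class modulo $2\ell_0$, the $r_i-\bar r_i$ are martingale differences. Doob's inequality and the bound $\max U_i^2\le\sum U_i^2$ give

$$
\mathbb E\max\{\mathcal Z_\ell^2:\ \ell>2\ell_0,\ 0<L-\ell\le2^jn\}\le C2^j\qquad(j\ge0).
$$

With probability tending to one, $\Lambda_{2\ell_0+1}\le\Lambda_*$. Suppose this holds and $\Lambda_L>\Lambda_*+1+x$, where $x\ge1$. Let $\ell<L$ be the last layer with $\Lambda_\ell\le\Lambda_*$. Summing (13) from $\ell$ gives $\mathcal Z_\ell\ge x+\delta(L-\ell)/(4n)$. Splitting $L-\ell$ into dyadic ranges, we obtain

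$$
\sup_{L>2\ell_0}\mathbb P(\Lambda_L>\Lambda_*+1+x)\le o(1)+C\sum_{j\ge0}\frac{2^j}{(x+2^j)^2}\le o(1)+\frac Cx . \tag{18}
$$

*Infinite $\tau$.* Fix $T$ and apply the diffusion limit from layer $L-\lfloor nT\rfloor$. By (18), every subsequential limit of $(\kappa_2^L)^2$ has the law of (17) at time $T$, for initial laws that are tight uniformly in $T$. As $T\to\infty$, the first term of (17) tends to zero in probability. The second converges in law to the right side of (15).

Finally, Dufresne's identity [21] states that $\int_0^\infty e^{\sigma B_t-\delta t}dt$ has the law of $2/(\sigma^2\Gamma)$, with $\Gamma$ as in (16). ∎

**Corollary 3 (Heavy tails at the edge).** *Choose $\mu=\mu_n$ as in Corollary 2, with $\lambda_1=0$. As $L\to\infty$ and then $n\to\infty$, the curvature converges in law to a variable $\kappa_\infty$ with*

$$
\mathbb P(\kappa_\infty>t)\sim Ct^{-\alpha},\qquad\alpha=\frac{4m}{10m+\operatorname{Var}(f+\nu g)}<\frac25 .
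$$

*Proof.* The inner limit exists by Theorem 1. Theorem 2 gives $\mu_n\to\mu_c$, so $\delta=m$. Apply Theorem 3 along depths that grow sufficiently fast. The gamma density near zero gives $\alpha=4\delta/\sigma^2$. The inequality is strict because $f+\nu g$ is a quadratic polynomial in $\tanh^2h$, and so is not constant. ∎

## 5. Discussion

Theorem 3 contains both mean-field predictions as limiting cases. For small $\tau$, (15) is asymptotic to $3\chi_2\tau$. This matches the law $v_2\sim3\chi_2v_1^2L$ of [1], since the mean-field squared curvature is $v_2/(nv_1^2)$ to leading order. For large $\mu$, (16) concentrates near $3\chi_2/\mu$, which is the near-critical form of the fixed point in [2].

The splitting comes from the gap $\lambda_1-\lambda_2\approx m/(2n)$. A bend of order $k$ has its height multiplied at rate $\lambda_2$ and its base at rate $\lambda_1$, so its coefficient changes at rate $\lambda_2-k\lambda_1$. The gap lets old bends flatten even when the curve is not being stretched. At infinite width it closes, and all the thresholds merge.

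These results do not contradict the dichotomy of [1], which concerns variances of $x$-derivatives at infinite width. Arclength depends on the realized network, and the speed $|\partial_xa^L|$ keeps fluctuating even when $\lambda_1=0$. Corollary 3 also shows why moments are a poor guide to this kind of stability: the limiting curvature is finite, but its mean is infinite.

## 6. Conclusions

At finite width, each derivative order of the hidden representation has its own sharp stability threshold. For scalar inputs the thresholds form the series $\mu_c-m/(k-1)$, which lies strictly between the mean-field and finite-width edges of chaos. At the finite-width edge the shape has a nontrivial limit at every order, and the squared curvature is asymptotically inverse gamma.

Two questions remain. We have confined the zeros of each $\gamma_k$ to a window of size $O(n^{-1/2})$ in $\mu$, but have not proved that there is only one. And we have identified the limit law only at order two.
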